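# The Exact Cost of Locating the Maximum of a Gaussian Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner who queries a function under noise may be asked for the height of its maximum, for its location, or for a point of nearly maximal value. For an RBF Gaussian process on the cube, Russo, Lee, Welch and Pacchiano (2026) showed that the height to accuracy $\epsilon$ costs more queries than the location to accuracy $\sqrt\epsilon$. We determine the Bayesian fixed-confidence complexity of all three tasks, including the leading constants, in every dimension. With $L=\log(1/\epsilon)/\log\log(1/\epsilon)$, the rates are $\epsilon^{-2}$, $\epsilon^{-2}L^2$ and $\epsilon^{-1}L^2$. At equal accuracy, the location is therefore harder than the height. The last two constants solve a design problem over the cut polytope, and are attained by querying along ellipses inscribed in the cube. As the error probability $\delta$ vanishes, the three constants grow like $\log(1/\delta)$, $\log^3(1/\delta)$ and $\log^2(1/\delta)$.

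## 1 Introduction

In pure exploration with fixed confidence, a learner chooses experiments until it can give an answer that is correct with a prescribed probability (Chernoff, 1959). For finitely many arms, the optimal number of experiments is known with its leading constant (Garivier and Kaufmann, 2016). Its order is also known when cost and error are averaged over a prior (Jang et al., 2024; Russo and Pacchiano, 2026).

Less is known when the answer is a point of a continuum. Russo et al. (2026) set up the Bayesian problem in this case and compared two tasks for a Gaussian process. They proved that estimating the maximum value to accuracy $\epsilon$ takes $\Omega(\epsilon^{-2})$ queries. Their algorithm T-BAL locates the maximizer to accuracy $\epsilon$ with $O(\epsilon^{-3}\log\log(1/\epsilon))$ queries, provided that it is interior with high enough probability. Since a location error of $\sqrt\epsilon$ loses about $\epsilon$ in value, they concluded that value estimation is the harder task.

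We ask what these tasks cost exactly, and where an optimal learner places its queries.

**Contributions.** First, we find the leading term of both complexities, and of the complexity of finding an $\epsilon$-optimal point, with no assumption on the maximizer. The lower bounds cover all adaptive learners, and two batches of queries attain them. Second, we determine how the constants grow with the confidence. Third, we derive two consequences of the method: the exact asymptotic error of the best design for estimating a gradient, and a lower bound of $\epsilon^{-4+o(1)}$ for localization by Thompson sampling.

## 2 Problem Setting

We use the model of Russo et al. (2026). Let $D=[0,1]^d$ and $k_\ell(x,y)=\exp(-|x-y|^2/(2\ell^2))$, where $|\cdot|$ is the Euclidean norm. A lengthscale $\Lambda$ is drawn from a law $\nu$ on $[\ell_-,\ell_+]\subset(0,\infty)$, and then $F\sim\mathrm{GP}(0,k_\Lambda)$. Write $F^\star=\max_D F$, and let $X^\star$ be the almost surely unique maximizer.

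The learner adaptively chooses $a_t\in D$ and observes $Y_t=F(a_t)+\xi_t$, with independent noise $\xi_t\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. It may randomize, and it answers after a stopping time of $\tau$ queries.

**Risk functions.** The three tasks have the following success events:

$$\text{val: } |\hat v-F^\star|\le\epsilon,\qquad \text{arg: } |\hat x-X^\star|\le\epsilon,\qquad \text{gap: } F^\star-F(\hat x)\le\epsilon .$$

Here $\hat v\in\mathbb R$ and $\hat x\in D$.

**Optimization objective.** A learner is $(\epsilon,\delta)$-correct if it succeeds with probability at least $1-\delta$, the prior included. We write $T_{\rm val}(\epsilon,\delta)$, $T_{\rm arg}(\epsilon,\delta)$ and $T_{\rm gap}(\epsilon,\delta)$ for the infimum of $\mathbb E\tau$ over such learners. The parameters $d,\nu,\sigma$ are fixed throughout.

## 3 Theoretical Results

**Local geometry.** For $x\in D$, define the set of free coordinates and a diagonal matrix by

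$$S(x)=\{j:0<x_j<1\},\qquad W(x)=\operatorname{diag}\Big(\sqrt{x_j(1-x_j)}\Big)_{j\in S(x)} .$$

Put $S=S(X^\star)$, $m=|S|$, $W=W(X^\star)$ and $H=-\nabla_S^2F(X^\star)$. Almost surely $H\succ0$, so we can define

$$B_{\rm arg}=H^{-1}W^{-1},\qquad B_{\rm gap}=(2H)^{-1/2}W^{-1}.$$

Let $\delta_\star=\mathbb P(m\ge1)\in(0,1)$ be the probability that $X^\star$ is not a vertex of $D$.

**The limit problem.** Suppose that an unknown vector in $\mathbb R^m$ is measured along each sign vector $s\in\{\pm1\}^m$ with precision $w_s\ge0$. The total effort and the resulting precision matrix are

$$\|w\|_1=\sum_s w_s,\qquad Q(w)=\sum_s w_s\,ss^\top .$$

At unit effort, $Q(w)$ ranges over the cut polytope. Let

$$\psi(B,Q)=\mathbb P(|BZ|\le1),\qquad Z\sim\mathcal N(0,Q^{-1}),$$

with $\psi=0$ for singular $Q$. When $m=0$, set $\psi=1$ and $\|w\|_1=0$. For $\bullet\in\{\mathrm{arg},\mathrm{gap}\}$, define

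$$c_\bullet(\delta)=\inf\big\{\mathbb E\|w\|_1:\ \mathbb E\,\psi(B_\bullet,Q(w))\ge1-\delta\big\}.\tag{1}$$

The infimum is over *allocations*, meaning random weights $w$ jointly distributed with $B_\bullet$.

**Theorem 1 (Exact sample complexities).** *Fix $\delta\in(0,1)$. Let $L=\log(1/\epsilon)/\log\log(1/\epsilon)$ and $z=\Phi^{-1}(1-\delta/2)$, where $\Phi$ is the standard normal distribution function. As $\epsilon\to0$,*

$$T_{\rm val}(\epsilon,\delta)=\big(z^2+o(1)\big)\frac{\sigma^2}{\epsilon^2},$$

$$T_{\rm arg}(\epsilon,\delta)=\big(4c_{\rm arg}(\delta)+o(1)\big)\frac{\sigma^2L^2}{\epsilon^2},\qquad T_{\rm gap}(\epsilon,\delta)=\big(c_{\rm gap}(\delta)+o(1)\big)\frac{\sigma^2L^2}{\epsilon}.$$

*Both constants in (1) are finite, and they are positive if and only if $\delta<\delta_\star$.*

For $\delta<\delta_\star$, it follows that

$$\frac{T_{\rm val}(\epsilon,\delta)}{T_{\rm arg}(\sqrt\epsilon,\delta)}\sim\frac{z^2}{c_{\rm arg}(\delta)\,\epsilon L^2},\qquad \frac{T_{\rm arg}(\epsilon,\delta)}{T_{\rm val}(\epsilon,\delta)}\sim\frac{4c_{\rm arg}(\delta)}{z^2}L^2 .$$

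The first relation gives the exact size of the separation of Russo et al. (2026), without their interior condition. The second shows that the ordering reverses at equal accuracy. The dimension affects only the constants.

**Dependence on the confidence.** The matrix $B_\bullet$ is large when the peak is flat, or when a free coordinate of $X^\star$ is close to $0$ or $1$. Such instances are frequent enough to change the power of $\log(1/\delta)$.

**Theorem 2 (Three confidence regimes).** *As $\delta\to0$, we have $z^2\sim2\log(1/\delta)$, whereas*

$$c_{\rm gap}(\delta)=\Theta\big(\log^2(1/\delta)\big),\qquad c_{\rm arg}(\delta)=\Theta\big(\log^3(1/\delta)\big).$$

**Gradient estimation.** The proof of Theorem 1 identifies the precision matrices that are asymptotically attainable for the gradient at a point. In particular, it gives the following result.

**Proposition 1 (Optimal gradient design).** *For a known lengthscale and $x\in(0,1)^d$, as $n\to\infty$,*

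$$\inf_{a_1,\dots,a_n\in D}\operatorname{tr}\operatorname{Cov}\big(\nabla F(x)\mid Y_1,\dots,Y_n\big)\sim\frac{\sigma^2}{n}\Big(\frac{\log n}{\log\log n}\Big)^2\sum_{j=1}^d\frac1{x_j(1-x_j)} .$$

For designs in a ball around $x$, von Rohr et al. (2026) bounded this quantity below by a multiple of $n^{-1}$ and above by a multiple of $n^{-1}(\log n/\log\log n)^4$. A ball lies between two concentric cubes, and rescaling a cube only changes $\ell$. Hence the correct power in their setting is also $2$.

**Posterior sampling.** A sampling rule that concentrates near the maximizer learns its position slowly.

**Proposition 2 (Small regret forces slow localization).** *Let $\delta<\delta_\star$ and $\beta\in[1/2,1]$. Fix a sampling rule for which $R_n=\sum_{t\le n}(F^\star-F(a_t))$ is $O_P(n^\beta)$. Any stopping and inference rules that make it $(\epsilon,\delta)$-correct for the task arg satisfy*

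$$\liminf_{\epsilon\to0}\ \epsilon^{2/\beta}\,\mathbb E\tau>0 .$$

For a known lengthscale, Thompson sampling has $\mathbb ER_n=O(\sqrt{n\log^{d+2}n})$ (Takeno et al., 2024). It therefore needs at least $\epsilon^{-4+o(1)}$ queries, however it stops and whatever it recommends.

## 4 Localization along Ellipses: E-LOC

Let $r=\epsilon$ for the tasks val and arg, and $r=\sqrt\epsilon$ for the task gap. At precision $r$, the function $F$ behaves like a polynomial of total degree

$$\kappa=\frac{2\log(1/r)}{\log\log(1/r)} .$$

E-LOC finds a rough maximizer, estimates the gradient there as if $F$ were such a polynomial, and takes one Newton step.

**Pilot.** Let $N_0=\lceil\kappa\rceil$. Query each point of $\{0,1/N_0,\dots,1\}^d$ exactly $\lceil r^{-3/2}\rceil$ times. This uses $n_0=o(r^{-2})$ queries. Let $\tilde F$ be the tensor-product Lagrange interpolant of the averages, and let $\tilde X$ be a measurably chosen maximizer of $\tilde F$ on $D$. Define $\tilde S,\tilde W,\tilde H,\tilde B$ from $(\tilde F,\tilde X)$ as in Section 3.

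**Ellipse estimator.** Fix $x\in D$, a degree $N$, and positive weights $w$ on $\{\pm1\}^{S(x)}$. For each sign vector $s$, define a curve by

$$\gamma_s(t)_j=\tfrac12+(x_j-\tfrac12)\cos t+s_j\sqrt{x_j(1-x_j)}\,\sin t\qquad(j\in S(x)),$$

keeping the other coordinates equal to those of $x$. This is an ellipse in $D$, possibly degenerate, with $\gamma_s(0)=x$ and velocity $W(x)s$ there. Set

$$t_i=\frac{(2i-1)\pi}{2N},\qquad \omega_i=\frac{(-1)^{i+1}}{4N\sin^2(t_i/2)},\qquad 1\le i\le2N .$$

Query $\gamma_s(t_i)$ exactly $\lceil\sigma^2N|\omega_i|w_s/r^2\rceil$ times, and let $\bar Y_{s,i}$ be the average. Estimate $W(x)\nabla_{S(x)}F(x)$ by

$$\hat\Gamma=Q(w)^{-1}\sum_s w_s\,s\,Z_s,\qquad Z_s=\sum_i\omega_i\bar Y_{s,i}.\tag{2}$$

Equal weights give $Q(w)=\|w\|_1I$. Splitting the same budget among the $m$ coordinate lines would give only $\|w\|_1I/m$.

> **Algorithm 1: E-LOC.** The inputs are $r$, a slack $\eta>0$, and an allocation rule $w(\cdot,\cdot)$ that nearly solves (1), as supplied by Lemma 4.
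>
> 1. Run the pilot. If $\tilde S=\emptyset$ or $\tilde H$ is not positive definite, return $\tilde X$.
> 2. Draw $U$ uniformly from $[0,1]$. Compute (2) with $x=\tilde X$, $N=\lceil(1+\eta)\kappa\rceil$ and $w=w(\tilde B,U)$.
> 3. Add $\tilde H^{-1}\tilde W^{-1}\hat\Gamma$ to the free coordinates of $\tilde X$, clip them to $[0,1]$, and return the result.

For the task val, the second batch consists of repeated queries at $\tilde X$.

## 5 Discussion, Related Work and Conclusions

The closest work is the value–argmax separation of Russo et al. (2026), which supplies the model and the question. Their TS actor samples from a learned approximation to the posterior of $X^\star$. Proposition 2 applies to the exact version of that rule.

The powers of $\epsilon$ in Theorem 1 are expected from earlier work. For functions of smoothness $\alpha$, active designs locate a maximum at rate $n^{-(\alpha-1)/(2\alpha)}$ (Fabian, 1967; Polyak and Tsybakov, 1990). Belitser et al. (2012) attain this rate in two stages, together with the rate $n^{-1/2}$ for the value. For the RBF kernel, von Rohr et al. (2026) obtain local simple regret $\tilde O(1/n)$ from Chebyshev designs on the axes. The scale $\log n/\log\log n$ appears there and in Iwazaki (2026). To our knowledge, the sharp logarithmic factor, the constants (1) and their growth in $\delta$ are new.

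Several of our tools are classical. The weights $\omega_i$ come from the interpolation formula of Riesz (1914), and sampling in proportion to $|\omega_i|$ follows Elfving (1952). Dette et al. (2010) study designs for a univariate slope. Sarantopoulos (1991) used inscribed ellipses to prove multivariate Bernstein inequalities, and Spall (1992) perturbed all coordinates at once by random signs.

Dividing an error budget among instances is the principle behind the finite-armed bounds of Russo and Pacchiano (2026), where a critical prior also produces $\log^2(1/\delta)$. The conflict between regret and identification is known from Bubeck et al. (2009), and Proposition 2 is close in spirit to the lower bound of Scarlett (2018).

**Conclusions.** To first order, locating the maximum of an RBF process is a linear design problem with measurements in $\{\pm1\}^m$. The height of the peak is best measured at the peak. Its position is best measured along curves that cross the whole face containing it.

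## A Limitations

We let $\epsilon\to0$ before $\delta\to0$ and make no claim about other joint limits. Theorem 1 may be a poor approximation at moderate accuracy, because its proof neglects factors $C^N$ against $N^{N/2}$. For $\delta\ge\delta_\star$, it shows only that the leading terms for arg and gap vanish. Theorem 2 gives orders of growth without constants. We report no experiments.

## B Appendix: Proofs

**Roadmap.**

- §B.1 reduces localization to estimating one gradient, using standard tools.
- §B.2 characterizes the attainable precision for that gradient. The matching pair of Lemmas 5 and 6 is the main new step.
- §B.3, §B.4 and §B.5 prove Theorem 1, Theorem 2 and Proposition 2.

Unless stated otherwise, limits are taken as $r\to0$. The norm $\|f\|_{C^p}$ is the largest supremum on $D$ of a partial derivative of order at most $p$. We drop the subscripts arg and gap when an argument covers both. We repeatedly use the following consequence of the definition of $\kappa$, for fixed $C,\theta>0$:

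$$N\sim\theta\kappa\quad\Longrightarrow\quad C^N=r^{o(1)}\ \text{ and }\ N^{N/2}=r^{-\theta+o(1)}.\tag{3}$$

We also use Anderson's inequality (1955) in this form: if $\Sigma\succeq\Sigma_0$, then $\mathcal N(v,\Sigma)$ gives a symmetric convex set no more mass than $\mathcal N(0,\Sigma_0)$ does.

### B.1 Regularity, the pilot and the limit problem

For any centre $x$, the functions

$$e^x_\alpha(y)=k_\ell(x,y)\,\frac{(y-x)^\alpha}{\ell^{|\alpha|}\sqrt{\alpha!}},\qquad\alpha\in\mathbb N_0^d,$$

satisfy $\sum_\alpha e_\alpha^x(y)e_\alpha^x(y')=k_\ell(y,y')$. Hence $\sum_\alpha b_\alpha e^x_\alpha$ has RKHS norm $\|\cdot\|_{\mathcal H}$ at most $(\sum b_\alpha^2)^{1/2}$. We may also write $F=\sum_\alpha g_\alpha e^0_\alpha$, with independent standard normal $g_\alpha$.

The support of a centred Gaussian measure is the closure of its RKHS. Since polynomials are dense, $F$ has full support in $C^3(D)$ for every $\ell$. Neighbourhoods of $-\sum_j(x_j-\frac12)^2$ and of $-\sum_jx_j$ then show that $0<\delta_\star<1$.

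Define

$$\Delta_{\rm arg}(x)=|x-X^\star|,\quad A_{\rm arg}=I,\qquad \Delta_{\rm gap}(x)=\sqrt{F^\star-F(x)},\quad A_{\rm gap}=(H/2)^{1/2}.$$

In both tasks, success means $\Delta(\hat x)\le r$, and $B=AH^{-1}W^{-1}$.

**Lemma 1 (Regular maximizer).** *Almost surely, $X^\star$ is unique, $H\succ0$, and $\partial_jF(X^\star)\ne0$ for $j\notin S$. Moreover, there is a finite random $C_F$ such that, for all $x=X^\star+h\in D$ and $r>0$:*

1. *$|h|^2\le C_F(F^\star-F(x))$;*
2. *$\Delta(x)\le r$ implies $|Ah_S|\le r+C_Fr^2$;*
3. *$h_{S^c}=0$ implies $\Delta(x)\le|Ah_S|+C_F|h|^2$.*

*Proof.* Condition on $\Lambda$. A continuous Gaussian process on a compact set whose increments have positive variance has a unique maximizer almost surely (Kim and Pollard, 1990, Lemma 2.6).

The spectral density of $F$ is positive, so distinct partial derivatives at a point form a nondegenerate Gaussian vector. Two facts hold almost surely for smooth fields with bounded one-point densities (Azaïs and Wschebor, 2009, Chapter 6). A field from $\mathbb R^m$ to $\mathbb R^{m+1}$ has no zero. A field from $\mathbb R^m$ to $\mathbb R^m$ has no zero with singular Jacobian. On each face, with free set $J$, apply them to $(\nabla_JF,\partial_jF)$ for $j\notin J$, and to $\nabla_JF$. This proves the first assertion.

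Taylor's formula now gives

$$F^\star-F(x)=\sum_{j\notin S}|\partial_jF(X^\star)|\,|h_j|+\tfrac12h_S^\top Hh_S+O\big(|h_{S^c}||h|+|h|^3\big).$$

For small $h$, half of the first sum absorbs the term $|h_{S^c}||h|$. This yields claim 1 and the bound $\frac12h_S^\top Hh_S\le F^\star-F(x)+O(|h|^3)$ near $X^\star$. Both extend to $D$ by compactness and uniqueness, and together they give claim 2. Claim 3 follows from the same expansion and $H\succ0$. ∎

**Lemma 2 (Effective degree).** *Let $P_N$ be the Taylor polynomial of $F$ at $0$ of total degree $N\ge2$. There are a constant $C$ and a random variable $G$ with $\mathbb EG^2<\infty$ such that, for all $N$,*

$$\|F-P_N\|_{C^2}\le G\,C^NN^{-N/2}.$$

*Proof.* Put $G^2=\sum_\alpha2^{-|\alpha|}g_\alpha^2$, so that $\mathbb EG^2=2^d$. By Cauchy–Schwarz, $F$ extends to an entire function with $|F(y)|\le G\exp(3|y|^2/(2\ell_-^2))$ on $\mathbb C^d$.

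For $|y|\le\sqrt d+1$, apply Cauchy's estimate to $\zeta\mapsto F(\zeta y)$ on the circle $|\zeta|=\sqrt N$. The homogeneous part of degree $j$ is then at most $Ge^{C'N}N^{-j/2}$. Sum over $j>N$, and use Cauchy's estimate again to bound the derivatives on $D$. ∎

Set $\Gamma=\tilde W\nabla_{\tilde S}F(\tilde X)$. Given the pilot data, this is a linear functional of $F$.

**Lemma 3 (Pilot).** *With probability tending to one, $\tilde X$ and $X^\star$ lie in the same open face and $\tilde H\succ0$. Moreover $|\tilde X-X^\star|=o_P(r^{2/3})$, the triple $(\tilde H,\tilde W,\tilde B)$ tends to $(H,W,B)$ in probability, and*

$$X^\star_S=\tilde X_S+\tilde H^{-1}\tilde W^{-1}\Gamma+o_P(r),\qquad F^\star=F(\tilde X)+o_P(r).\tag{4}$$

*Proof.* Each univariate Lagrange polynomial is bounded on $[0,1]$ by $N_0^{N_0}/(i!(N_0-i)!)\le(2e)^{N_0}$. By Markov's inequality for polynomial derivatives, interpolation has norm at most $C^{N_0}$ from grid values, in the maximum norm, to $C^2(D)$. It reproduces $P_{N_0}$, and each average has noise of standard deviation at most $\sigma r^{3/4}$. Lemma 2 and (3) therefore give

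$$\rho:=\|\tilde F-F\|_{C^2}=o_P(r^{2/3}).$$

Fix $F$ as in Lemma 1 and let $\rho\to0$. Uniqueness gives $\tilde X\to X^\star$. For $j\notin S$, the derivative $\partial_j\tilde F$ has the strict sign of $\partial_jF(X^\star)$ near $X^\star$, so eventually $\tilde X_j=X^\star_j$. The other coordinates are eventually free, so $\nabla_S\tilde F(\tilde X)=0$ and $\nabla_SF(\tilde X)=O(\rho)$.

Since $H\succ0$, we obtain $|\tilde X-X^\star|=O(\rho)$ and $\tilde H=H+O(\rho)$. Hence

$$\nabla_SF(\tilde X)=\tilde H(X^\star-\tilde X)_S+O(\rho^2),\qquad F^\star-F(\tilde X)=O(\rho^2).$$

Finally, $\rho^2=o_P(r)$. ∎

**Lemma 4 (The limit problem).** *The function $c$ in (1) is finite and continuous on $(0,1)$, and $c(\delta)>0$ exactly when $\delta<\delta_\star$.*

*For every $\eta>0$ there is a rule $w(B,u)$ that is continuous, bounded, and bounded away from zero for each $m\ge1$, with the following property. If $U$ is uniform on $[0,1]$ and independent of $B$, then*

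$$\mathbb E\|w(B,U)\|_1\le c(\delta)+\eta,\qquad \mathbb E\,\psi\big(B,Q(w(B,U))\big)>1-\delta .$$

*Proof.* For $m\ge1$,

$$\psi(B,Q)=(2\pi)^{-m/2}\sqrt{\det Q}\int_{|Bv|\le1}e^{-v^\top Qv/2}\,dv .$$

Thus $\psi$ is continuous in invertible $B$ and $Q\succeq0$. Large equal weights are feasible, so $c$ is finite. Mixing two allocations shows that $c$ is convex, hence continuous.

If $\delta\ge\delta_\star$, then $w=0$ is feasible. Conversely, $\mathbb E\|w\|_1\to0$ forces $\mathbb E\psi\to1-\delta_\star$, so $c(\delta)>0$ for $\delta<\delta_\star$.

By continuity, some allocation of cost below $c(\delta)+\eta$ is feasible for some $\delta'<\delta$. Realize its joint law with $B$ as a measurable function of $(B,U)$. Approximate that function in $L^1$ by bounded continuous functions that are bounded away from zero. Both expectations converge, because $\psi$ is bounded and continuous. ∎

### B.2 The attainable precision for a gradient

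Write $\Gamma(x)=W(x)\nabla_{S(x)}F(x)$, and assume $S(x)\neq\emptyset$.

**Lemma 5 (Precision of the ellipse estimator).** *Let $N=\lceil(1+\eta)\kappa\rceil$. The estimator (2) uses at most $\sigma^2N^2\|w\|_1/r^2+2^{d+1}N$ queries. It satisfies $\hat\Gamma-\Gamma(x)=b+\Xi$, where $\Xi$ is centred Gaussian and independent of $F$, and*

$$\operatorname{Cov}\Xi\preceq r^2Q(w)^{-1},\qquad |b|\le\frac{\max_sw_s}{\min_sw_s}\,G\,r^{1+\eta+o(1)} .$$

*The $o(1)$ is uniform in $x$ and $w$.*

*Proof.* Riesz's formula states that $p'(0)=\sum_i\omega_ip(t_i)$ for every trigonometric polynomial $p$ of degree at most $N$. Taking $p(t)=\sin Nt$ gives $\sum_i|\omega_i|=N$. This yields the query count. It also bounds the noise variance of $Z_s$ by

$$\sum_i\frac{\omega_i^2r^2}{N|\omega_i|w_s}=\frac{r^2}{w_s}.$$

These noises are independent, so $\operatorname{Cov}\Xi\preceq r^2Q(w)^{-1}Q(w)Q(w)^{-1}$.

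The function $P_N\circ\gamma_s$ is a trigonometric polynomial of degree at most $N$. Therefore

$$\big|\mathbb E[Z_s\mid F]-s^\top\Gamma(x)\big|\le(N+d)\,\|F-P_N\|_{C^2}.$$

Formula (2) returns $\Gamma(x)$ when $Z_s=s^\top\Gamma(x)$ for all $s$, and $Q(w)\succeq2^{|S(x)|}(\min_sw_s)I$. Lemma 2 and (3) now bound $b$. ∎

For the converse we need a lower bound on posterior variances. Fix $\ell$ and a design $a_1,\dots,a_n$. Let $\mathcal L$ be a point evaluation or a directional derivative at a point. For every nonzero $f$ in the RKHS,

$$\operatorname{Var}(\mathcal LF\mid Y_1,\dots,Y_n)\ \ge\ \frac{(\mathcal Lf)^2}{\|f\|_{\mathcal H}^2+\sigma^{-2}\sum_tf(a_t)^2}.\tag{5}$$

Indeed, let $\sum_tv_tY_t$ be the posterior mean, and put $\mathcal L'f=\mathcal Lf-\sum_tv_tf(a_t)$. The posterior variance equals $\|\mathcal L'\|_{\mathcal H^*}^2+\sigma^2|v|^2$. Applying Cauchy–Schwarz to $\mathcal Lf=\mathcal L'f+\sum_tv_tf(a_t)$ gives (5).

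**Lemma 6 (No design does better).** *Fix $\eta\in(0,1)$ and $\theta\in(0,1/2)$. The following holds for all sufficiently small $r$. Take any $\ell\in[\ell_-,\ell_+]$, any $x$ whose free coordinates lie in $[\theta,1-\theta]$, and any design $a_1,\dots,a_n\in D$. Then there are weights $w$, measurable in these data, with $Q(w)\succ0$ and*

$$\operatorname{Cov}(\Gamma(x)\mid Y_1,\dots,Y_n)\succeq r^2Q(w)^{-1},\qquad \|w\|_1\le\frac{r^2n}{(1-\eta)^4\sigma^2\kappa^2}+\eta .$$

*Proof.* Let $N=\lceil(1-\eta)\kappa\rceil$ and $N'=(1-\eta)N$. Let $\mathsf T_N$ be the Chebyshev polynomial of degree $N$.

*Step 1: steep bounded functions.* For $j\in S(x)$, put $u_j=2x_j-1$. Let $z_j$ be a zero of $\mathsf T_N$ nearest to $u_j$, so that $|z_j-u_j|\le\pi/N$. Define

$$\lambda_j=\min\Big\{\frac{1-z_j}{1-u_j},\frac{1+z_j}{1+u_j}\Big\}\le1,\qquad p_j(t)=\mathsf T_N(z_j+2\lambda_jt).$$

Then $|p_j(y_j-x_j)|\le1$ for $y_j\in[0,1]$. Uniformly in $x$,

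$$\sqrt{x_j(1-x_j)}\,|p_j'(0)|=\lambda_jN\sqrt{\frac{1-u_j^2}{1-z_j^2}}=(1+o(1))N .$$

Multiply $p_j$ by a scalar of modulus at most one so that $\sqrt{x_j(1-x_j)}\,p_j'(0)=N'$. Set

$$\phi_j(y)=p_j(y_j-x_j)\,k_\ell(x,y).$$

Then $|\phi_j|\le1$ on $D$, and $W(x)\nabla_{S(x)}\phi_j(x)$ is $N'$ times the $j$-th unit vector.

Since $|\mathsf T_N(\zeta)|\le7^N$ for complex $|\zeta|\le3$, every coefficient of $p_j$ has modulus at most $7^N$. Expanding in the functions $e^x_\alpha$ gives

$$\|\phi_j\|_{\mathcal H}^2\le R^2:=49^N\sum_{i\le N}\ell_+^{2i}\,i! .$$

By (3), $R\le r^{-(1-\eta)+o(1)}$. In particular, $rR\to0$.

*Step 2: a matrix bound.* Write $\phi=(\phi_j)_{j\in S(x)}$ and

$$M=dR^2I+\sigma^{-2}\sum_t\phi(a_t)\phi(a_t)^\top .$$

Apply (5) with $\mathcal LF=v^\top\Gamma(x)$ and $f=u^\top\phi$, where $u=M^{-1}v$. The numerator is $N'^2(v^\top M^{-1}v)^2$. The denominator is at most $u^\top Mu=v^\top M^{-1}v$. Hence the posterior covariance of $\Gamma(x)$ dominates $N'^2M^{-1}$.

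*Step 3: rounding to signs.* For $v\in[-1,1]^{S(x)}$, let $\pi_v(s)=\prod_j(1+s_jv_j)/2$. This is a probability law on sign vectors with mean $v$. Therefore $Q(\pi_v)\succeq vv^\top$, and $Q(\pi_0)=I$. Take

$$w=\frac{r^2}{N'^2}\Big(dR^2\,\pi_0+\sigma^{-2}\sum_t\pi_{\phi(a_t)}\Big).$$

Then $Q(w)\succeq r^2M/N'^2\succ0$, which gives the covariance bound. The bound on $\|w\|_1$ follows from $N'\ge(1-\eta)^2\kappa$ and $rR\to0$. ∎

*Proof of Proposition 1.* Choose $r\to0$ so that $n=\sigma^2\kappa^2/r^2$. Then $\kappa\sim\log n/\log\log n$.

We have $(Q(w)^{-1})_{jj}\ge1/Q(w)_{jj}=1/\|w\|_1$. By Lemma 6, every coordinate of $\Gamma(x)$ thus has posterior variance at least $r^2/((1-\eta)^{-4}+\eta)$.

Conversely, apply Lemma 5 with equal weights of total $(1+\eta)^{-3}$. For large $n$ this uses at most $n$ queries. Every coordinate has mean squared error at most $(1+\eta)^3r^2+o(r^2)$, and the posterior mean does no worse. Divide by $x_j(1-x_j)$, sum over $j$, and let $\eta\to0$. ∎

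### B.3 Proof of Theorem 1

We have $\kappa=2L$ for the task arg and $\kappa\sim L$ for the task gap. For both, it suffices to show that $r^2T/(\sigma^2\kappa^2)\to c(\delta)$.

*Step 1: upper bound.* Run E-LOC with the rule from Lemma 4. Lemmas 3 and 5, with bounded convergence, give

$$\limsup\frac{r^2\,\mathbb E\tau}{\sigma^2\kappa^2}\le(1+\eta)^2\,(c(\delta)+\eta).$$

Apply Lemma 5 conditionally on $F$, the pilot and $U$. The weights are bounded above and below, so $b=o_P(r)$ and $\Xi=O_P(r)$. By (4), the unclipped output has error $\tilde H^{-1}\tilde W^{-1}\Xi+o_P(r)$ in the free coordinates. With probability tending to one, clipping is inactive and the other coordinates are exact. Lemma 1(3) then gives

$$\Delta(\hat x)\le|\tilde B\Xi|+o_P(r).$$

For $\zeta\in(0,1)$, Anderson's inequality bounds the conditional probability of $|\tilde B\Xi|\le\zeta r$ from below by $\psi(\tilde B,\zeta^2Q(w(\tilde B,U)))$. Letting $r\to0$ and then $\zeta\to1$ yields

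$$\liminf\ \mathbb P(\Delta(\hat x)\le r)\ \ge\ \mathbb E\,\psi\big(B,Q(w(B,U))\big)>1-\delta .$$

So E-LOC is correct for small $r$. Since $\eta$ is arbitrary, the upper bound follows.

*Step 2: side information.* Take any correct learner with $\mathbb E\tau<\infty$. Alongside it, run the pilot on the same $F$ with independent noise. Let $\mathcal G$ be generated by $\Lambda$, the pilot data, the learner's random seed and its stopped history.

Given the seed, each query and each decision to stop is a function of past observations. These decisions contribute no factor depending on $F$ to the likelihood. Hence the law of $F$ given $\mathcal G$ is the usual Gaussian posterior for the realized design of $n_0+\tau$ points.

Since $\tilde X$ is $\mathcal G$-measurable, $\Gamma$ is conditionally Gaussian. Inequality (5) and Lemma 6 apply to each realization of the design.

*Step 3: success requires an accurate gradient.* Fix $\eta\in(0,1-\delta)$. Let $\hat\gamma=\tilde W\tilde H(\hat x-\tilde X)_{\tilde S}$, which is $\mathcal G$-measurable. By (4),

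$$A(\hat x-X^\star)_S=A\tilde H^{-1}\tilde W^{-1}(\hat\gamma-\Gamma)+o_P(r).$$

Both $A\tilde H^{-1}\tilde W^{-1}$ and $\tilde B$ converge in probability to the invertible matrix $B$. By Lemma 1(2), outside an event of probability $o(1)$, success therefore implies

$$|\tilde B(\hat\gamma-\Gamma)|\le(1+\eta)r.\tag{6}$$

We may also assume that $\tilde S=S$, and that $|Bv|\le(1+\eta)|\tilde Bv|$ for all $v$, outside the same event. This event depends only on $F$ and the pilot, so the $o(1)$ is uniform over learners.

*Step 4: extracting an allocation.* Let $E\in\mathcal G$ be the event that $\tilde H\succ0$ and the free coordinates of $\tilde X$ lie in $[\theta,1-\theta]$. It includes the case $\tilde S=\emptyset$. Choose $\theta$ so that $\limsup\mathbb P(E^c)<\eta$.

On $E$, take $w$ from Lemma 6, with $x=\tilde X$ and the combined design. By Anderson's inequality, (6) has conditional probability at most $\psi(\tilde B,(1+\eta)^2Q(w))$. Outside the exceptional event of Step 3, this is at most $\psi(B,(1+\eta)^4Q(w))$.

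Put $w'=(1+\eta)^4w$ on $E\cap\{\tilde S=S\}$, and $w'=0$ elsewhere. Then

$$1-\delta\le\mathbb E\,\psi(B,Q(w'))+\mathbb P(E^c)+o(1).$$

For small $r$, the allocation $w'$ is thus feasible in (1) at level $\delta+\eta$. Consequently

$$c(\delta+\eta)\le(1+\eta)^4\Big(\frac{r^2(n_0+\mathbb E\tau)}{(1-\eta)^4\sigma^2\kappa^2}+\eta\Big).$$

Take the infimum over learners, let $r\to0$, and then let $\eta\to0$. Continuity of $c$ gives the lower bound.

*Step 5: the value.* By (4), averaging $\lceil(1+\eta)\sigma^2z^2/r^2\rceil$ queries at $\tilde X$ is correct for small $r$. This gives the upper bound.

For the lower bound, use Step 2 and apply (5) with $f=k_\Lambda(\tilde X,\cdot)$. The posterior variance of $F(\tilde X)$ is at least $(1+(n_0+\tau)/\sigma^2)^{-1}$. Outside an event of probability $o(1)$, success implies $|\hat v-F(\tilde X)|\le(1+\eta)r$. As in the scalar estimation lemma of Russo et al. (2026), concavity of $t\mapsto\Phi(\sqrt t)$ gives

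$$1-\delta\le2\Phi\Big((1+\eta)r\sqrt{1+(n_0+\mathbb E\tau)/\sigma^2}\Big)-1+o(1).$$

Hence $\liminf r^2\mathbb E\tau\ge\sigma^2z^2/(1+\eta)^2$ for every $\eta>0$. ∎

### B.4 Proof of Theorem 2

Let $V=\|B\|_{\rm op}^2$, with $V=0$ when $m=0$. Put $q=1$ for the task arg and $q=0$ for the task gap.

**Lemma 7 (Frequency of hard instances).** *As $u\to\infty$, $\mathbb P(V>u)=\Theta(u^{-1}\log^qu)$.*

*Proof. Step 1: upper bound.* Fix an open face with free set $J\neq\emptyset$. Let $\mathcal E$ be an open set of pairs $(x,M)$, with $x$ in this face and $M\succ0$. The probability that $(X^\star,H)\in\mathcal E$ is at most the expected number of $x$ with $\nabla_JF(x)=0$ and $(x,-\nabla^2_JF(x))\in\mathcal E$.

Given $\Lambda=\ell$, the weighted Kac–Rice formula (Azaïs and Wschebor, 2009, Chapter 6) expresses this number as

$$\int_{\mathcal E}\det M\;p_\ell(0,-M)\,dM\,dx,$$

where $p_\ell$ is the joint density of $\nabla_JF$ and $\nabla_J^2F$ at a point. Uniformly in $\ell\in[\ell_-,\ell_+]$, we have $p_\ell(0,-M)\le Ce^{-\|M\|^2/C}$.

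Let $\lambda$ be the least eigenvalue of $M$. In eigenvalue coordinates, $dM$ carries a Vandermonde factor, and $\det M$ contains the factor $\lambda$. Integrating out the other eigenvalues leaves a density of at most $C'\lambda e^{-\lambda^2/C'}$.

On the event $V>u$, we have $\min_{j\in J}x_j(1-x_j)<1/(u\lambda^{1+q})$. The set of such $x$ has volume at most $\min\{1,4d/(u\lambda^{1+q})\}$. Summing over faces gives

$$\mathbb P(V>u)\le C''\int_0^\infty\lambda e^{-\lambda^2/C'}\min\Big\{1,\frac1{u\lambda^{1+q}}\Big\}d\lambda=O(u^{-1}\log^qu).$$

*Step 2: a family of hard instances.* Condition on $\Lambda=\ell$. Let $a=\partial_1F(0)$ and $h=-\partial_1^2F(0)$. Gaussian regression gives

$$F=F_0+a\chi_1+h\chi_2,$$

where $\chi_1,\chi_2$ are fixed smooth functions and $F_0$ is independent of $(a,h)$.

The map $F\mapsto F_0$ is continuous on $C^3(D)$ and fixes $f_0(x)=-x_1^3-\sum_{j\ge2}x_j$. By full support, $\|F_0-f_0\|_{C^3}<1/4$ with positive probability. Work on this event. Choose $h_0\in(0,1)$, depending only on $\ell$, such that $\|F-f_0\|_{C^3}\le1/2$ whenever $a,h\in[0,h_0]$.

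Suppose that $0<h<h_0$ and $0<a<h^2$. Then $\partial_jF<0$ on $D$ for $j\ge2$, so $X^\star$ lies on the first coordinate axis. There, $g(t)=F(t,0,\dots,0)$ satisfies

$$g'(0)=a,\qquad g''(0)=-h,\qquad -7\le g'''\le-5 .$$

Thus $0<X^\star_1\le a/h<h$. It follows that $S=\{1\}$, $W^2\le a/h$ and $H\le8h$. Therefore

$$V_{\rm arg}\ge\frac1{64ah},\qquad V_{\rm gap}\ge\frac1{16a}.$$

*Step 3: their probability.* The density of $(a,h)$ is bounded below on $[0,h_0]^2$. For large $u$, each of the following regions satisfies $a<h^2$ and forces $V>u$.

- For arg, take $u^{-1/3}<h<h_0$ and $0<a<1/(64uh)$. This region has area $\Theta(u^{-1}\log u)$.
- For gap, take $h_0/2<h<h_0$ and $0<a<1/(16u)$. This region has area $\Theta(u^{-1})$.

This proves the lower bound for each $\ell$. Fatou's lemma extends it to the mixture over $\nu$. ∎

Integrating the tail gives

$$\mathbb E\min\{V,u\}=\Theta(\log^{q+1}u).\tag{7}$$

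*Upper bound on $c(\delta)$.* Use equal weights of total

$$t=4V\log(2^{d/2+1}/\delta)\,\mathbf 1\{V\le\delta^{-2}\},$$

so that $Q(w)=tI$. On $\{0<V\le\delta^{-2}\}$, a Chernoff bound gives $1-\psi\le2^{d/2}e^{-t/(4V)}=\delta/2$. By Lemma 7, $\mathbb P(V>\delta^{-2})\le\delta/2$ for small $\delta$. The allocation is therefore feasible, and (7) gives $\mathbb Et=O(\log^{q+2}(1/\delta))$.

*Lower bound on $c(\delta)$.* Let $w$ be feasible, and put $t=\|w\|_1$. Since $Q(w)\preceq dt\,I$, some unit projection of the vector $BZ$ in the definition of $\psi$ has variance at least $V/(dt)$. Hence $1-\psi\ge c_0e^{-dt/V}$ on $\{V>0\}$, for an absolute constant $c_0\in(0,1)$. This bound is trivial when $Q(w)$ is singular.

On $\{V>0\}$, either $t\ge V\log(1/\delta)/(2d)$ or $1-\psi\ge c_0\sqrt\delta$. Using $\mathbb E(1-\psi)\le\delta$, we obtain

$$\mathbb Et+1\ \ge\ \mathbb E\Big[t+\frac{1-\psi}\delta\Big]\ \ge\ \mathbb E\min\Big\{\frac{V\log(1/\delta)}{2d},\frac{c_0}{\sqrt\delta}\Big\}.$$

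For small $\delta$, the right side is at least $(2d)^{-1}\log(1/\delta)\,\mathbb E\min\{V,\delta^{-1/3}\}$. By (7), this has order $\log^{q+2}(1/\delta)$. The estimate $z^2\sim2\log(1/\delta)$ is the usual Gaussian tail asymptotic. ∎

### B.5 Proof of Proposition 2

Put $r=\epsilon$, and suppose that $r^{2/\beta}\mathbb E\tau\to0$ along a sequence. Choose integers $n_r\to\infty$ with $n_r=o(r^{-2/\beta})$ and $\mathbb P(\tau>n_r)\to0$. Add the pilot and define $\mathcal G$ as in §B.3.

*Step 1: the queries stay close to the answer.* If the learner succeeds and $\tau\le n_r$, Lemma 1(1) gives

$$\sum_{t\le\tau}|a_t-\hat x|^2\le2C_FR_{n_r}+2n_rr^2=o_P(r^{-2}).$$

The last equality uses $\beta\ge1/2$. Fix $\eta>0$ and define

$$E=\Big\{\tilde S\ne\emptyset,\ \ |\hat x-\tilde X|\le\sqrt r,\ \ \sum_{t\le\tau}|a_t-\hat x|^2\le\eta r^{-2}\Big\}\in\mathcal G .$$

By Lemma 3, $\mathbb P(\text{success},\,m\ge1,\,E^c)\to0$.

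*Step 2: the gradient remains uncertain.* On $E$, let $j=\min\tilde S$ and $f(y)=(y_j-\hat x_j)\,k_\Lambda(\hat x,y)$. Then $\|f\|_{\mathcal H}\le\ell_+$ and $|f(y)|\le\min\{1,|y-\hat x|\}$ on $D$. For small $r$, we also have $\partial_jf(\tilde X)\ge1/2$. By (5), for small $r$,

$$\operatorname{Var}\big(\partial_jF(\tilde X)\mid\mathcal G\big)\ge\frac{1/4}{\ell_+^2+\sigma^{-2}(n_0+\eta r^{-2})}\ge\frac{\sigma^2r^2}{8\eta}.$$

*Step 3: contradiction.* By (4), outside an event of probability $o(1)$, success implies

$$\big|\nabla_{\tilde S}F(\tilde X)-\tilde H(\hat x-\tilde X)_{\tilde S}\big|\le(\|H\|_{\rm op}+1)\,r .$$

The subtracted vector is $\mathcal G$-measurable. Bounding the conditional Gaussian density gives, for every $K$,

$$\limsup\ \mathbb P(\text{success},\,m\ge1)\le\mathbb P(\|H\|_{\rm op}+1>K)+3K\sqrt\eta/\sigma .$$

Let $\eta\to0$ and then $K\to\infty$. The success probability is at most $1-\delta_\star+o(1)$, which contradicts $\delta<\delta_\star$. ∎
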